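\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\qedd}{\hfill$\square$\medskip}

\begin{document}

\title{Exact minimax risk in pointwise regression for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation at a point of a regression function defined on a Hilbert space, when the input has independent, possibly non Gaussian, coordinates. For functions with a Lipschitz gradient we find the asymptotic minimax mean square error, constant included. It is an explicit transform of the shifted small ball radii. No symmetry is required and the formula holds at almost every point. Under a weak local symmetry condition we also find the constant for every smoothness $s>1$. The local linear estimate is not efficient: at a center of symmetry its maximal risk is asymptotically at least four times the minimax one, whatever its kernel, bandwidth and spectral regularization. For Gaussian inputs the exact risk is attained without knowledge of the covariance operator.
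\end{abstract}

\textbf{Keywords:} Functional data; Regression model; Minimax constant; Mean square error; Small ball probability; Optimal recovery.

\section{Introduction}

\subsection{The data and the model}

Nonparametric regression on a random curve is a standard problem of functional data analysis, see Ferraty and Vieu (2006). Let $H$ be a real separable Hilbert space of infinite dimension. We observe independent copies $(y_i,X_i)_{1\le i\le n}$ of a pair $(y,X)\in\R\times H$ such that
\begin{equation}\label{model}
y=m(X)+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad \E(\varepsilon^2|X)=\sigma_\varepsilon^2>0 .
\end{equation}
The goal is to estimate $m(x_0)$ at a given $x_0\in H$. We write $Z=X-x_0$ and $F(h)=\Pp(\|Z\|\le h)$.

The kernel estimate has a mean square error of order $h^2+1/(nF(h))$, see Ferraty, Mas, Vieu (2007). Berlinet, Elamine, Mas (2011), hereafter BEM, studied a regularized local linear estimate for functions with a bounded Hessian. Once the regularization is tuned, their main theorem gives the bound
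\begin{equation}\label{bem}
C\Big(h^4+\frac1{nF(h)}\Big).
\end{equation}
The constant $C$ is unspecified. The coordinates of $X$ must be independent and nearly symmetric around $x_0$; for a Gaussian input this confines $x_0$ to a set of probability zero. BEM ask whether the minimax properties obtained by Fan (1993) for scalar inputs carry over. Their theorem is the one we improve.

Other local linear methods are due to Ba\'{\i}llo, Gran\'e (2009), Barrientos-Marin, Ferraty, Vieu (2010) and Ferraty, Nagy (2022). Jirak, Kneip, Meister, Pahl (2025) treat local polynomials of any degree; their bound holds in probability and carries a power of the truncation dimension. Minimax lower bounds and rates appear in Mas (2012), Chagny, Roche (2016) and Meister (2016), and for the integrated risk in Adcock, Maier, Parhi (2025) and Liu (2026). None of these works identifies the minimax constant.

The closest exact result we know of is due to Young (2026). It concerns inputs in $\R^d$ with a regular density, $d\to\infty$, $d=o(\log n)$, and smoothness at most two. There, as in Fan (1993), smoothness is only measured from the point $x_0$. When the Hessian is bounded in a whole neighborhood, as in BEM, both the constant and the optimal procedure are different.

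\subsection{The estimate and the extrapolation problem}

Let $K_i=K(\|X_i-x_0\|/h)\ge0$ and
\[
\Gamma_{n,K}=\frac1n\sum_{i}K_i\,(X_i-x_0)\otimes(X_i-x_0),\qquad
\overline Z_{K,n}=\frac1n\sum_iK_i\,(X_i-x_0).
\]
With a regularized inverse $\Gamma_{n,K}^\dag$, the estimate of BEM reads
\begin{equation}\label{ll}
\widetilde m_n(x_0)=\frac{\sum_i\omega_iy_i}{\sum_i\omega_i},\qquad
\omega_i=K_i\big(1-\langle X_i-x_0,\Gamma_{n,K}^\dag\overline Z_{K,n}\rangle\big).
\end{equation}
It rests on Taylor's formula, whose error at distance $h$ is $Lh^2/2$ when the gradient $m'$ is $L$-Lipschitz. The trapezoidal rule has error $Lh^2/4$, but it needs the gradient at the observed points. This suggests estimating
\begin{equation}\label{target}
\E\Big[m(x_0+S)-\tfrac12\big\langle m'(x_0+S),S+\E S\big\rangle\Big],
\end{equation}
where $S$ is distributed as $Z$ conditioned to a small ball. The best ball is in general not centered at the origin, and we locate it by a fixed point argument.

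The gradient is removed from (\ref{target}) by an integration by parts, as in average derivative estimation (H\"ardle, Stoker (1989)). The result is a linear estimate with signed weights,
\begin{equation}\label{est}
\widehat m_n(x_0)=\frac1n\sum_{i=1}^n w_h(X_i-x_0)\,y_i ,
\end{equation}
where $w_h$ is built from the law of $X$ in Lemma \ref{key}. These weights inflate the variance. In infinite dimension, however, multiplying the radius by $1+o(1)$ brings in enough observations to offset the loss. The risk is then pure bias and solves a problem of optimal recovery. The link between optimal recovery and minimax estimation is classical, see Korostelev (1993) and Donoho (1994).

Section 2 sets out the assumptions and Section 3 the results. All proofs are gathered in the last section.

\section{Assumptions and framework}

We fix an orthonormal basis $(e_j)$ and write $z_j=\langle z,e_j\rangle$ for the coordinates of $z\in H$. The projector on $H_D=\mathrm{span}(e_1,\dots,e_D)$ is $\Pi_D$.

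\subsection{Assumptions on the marginal distributions}

The first two assumptions involve a constant $A\ge1$.\medskip

$\mathbf A_1$: \textit{$X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, where $\lambda_1\ge\lambda_2\ge\dots>0$ is summable and the $\xi_j$ are independent with $\E\xi_j^2\le1$. Each $\xi_j$ has a positive, locally Lipschitz density $p_j$ with $|(\log p_j)'(u)|\le A(1+|u|)^A$ a.e.}\medskip

Set $a_j=\sqrt{\lambda_j}+|x_{0,j}|$, so that $\E Z_j^2\le a_j^2$, and $\tau^2(D)=\sum_{j>D}a_j^2$.\medskip

$\mathbf A_2$: \textit{$|x_{0,j}|\le Aj^A\sqrt{\lambda_j}$ for all $j$, and $\tau(e^{\eta d})=o(\lambda_d^p)$ as $d\to\infty$, for all $\eta,p>0$.}

\begin{example}
Suitably scaled Gaussian, Laplace and finite variance Student densities satisfy $\mathbf A_1$, and so do skewed laws such as finite Gaussian mixtures. At $x_0=0$, $\mathbf A_2$ holds if, up to constants, $j^{-b}\le\lambda_j\le j^{-b'}$ with $b\ge b'>1$, or $e^{-j^b}\le\lambda_j\le e^{-j^{b'}}$ with $b\ge b'>0$.
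\end{example}

\begin{remark}\label{ae}
If $\mathbf A_2$ holds at $0$, it holds at almost every $x_0$ for the law of $X$, with $A$ depending on $x_0$. Indeed $\Pp(|\xi_j|>j)\le j^{-2}$, and $\Pp(\sum_{j>e^{\eta d}}\lambda_j\xi_j^2>\lambda_d^p)\le\lambda_d$ for large $d$, so the Borel--Cantelli lemma applies. A mean may be added to $X$ by translating $x_0$ accordingly.
\end{remark}

We keep the independence assumed by BEM. We do not use their Gamma variation of $F$, their symmetry condition or their bound on $\Gamma_{n,K}^\dag$. In exchange we need the growth conditions in $\mathbf A_1$ and $\mathbf A_2$, which are not among their assumptions.

\subsection{The small ball problem and the shifted radii}

For $g\in H$ let $F_g(r)=\Pp(\|Z-g\|\le r)$. Under $\mathbf A_1$ spheres have probability zero and open balls have positive probability. Hence $F_g$ is continuous and strictly increasing.

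\begin{definition}
For $h>0$ let $r_g=r_g(h)$ be the solution of $F_g(r_g)=F(h)$, and
\begin{equation}\label{Delta}
\Delta(h)=\sup_{g\in H}\big\{r_g^2-2\|g\|^2\big\}.
\end{equation}
\end{definition}

Thus $\Delta$ is a sup-convolution, as in Lasry, Lions (1986), of the squared radius of balls with a given mass. Inclusion of balls gives $|r_g-r_{g'}|\le\|g-g'\|$. Since $r_0=h$, we get
\[
r_g\le h+\|g\|,\qquad h^2\le\Delta(h)\le2h^2 .
\]

\subsection{Smoothness of the regression function}

Let $s=k+\beta$ with $k\ge1$ an integer and $0<\beta\le1$. For a $k$ times Fr\'echet differentiable function on $H$ or on an interval, set
\[
[m]_s=\sup_{x\ne x'}\frac{\|m^{(k)}(x)-m^{(k)}(x')\|}{\|x-x'\|^\beta},
\]
with the operator norm on multilinear forms. Given $L,B>0$, let $\M_s$ be the class of $m:H\to\R$ with $[m]_s\le L$ and $\|m^{(l)}(x_0)\|\le B$ for $0\le l\le k$. The minimax risk is
\[
\mathcal R_n(s)=\inf_{T_n}\sup_{m\in\M_s}\E\big(T_n-m(x_0)\big)^2 .
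\]
Here the noise is $N(0,\sigma_\varepsilon^2)$ and independent of $X$, and $T_n$ ranges over all estimates, including those that use the law of $X$. Our upper bounds only need (\ref{model}). The critical bandwidth $h_n$ is defined by
\begin{equation}\label{hn}
n\,h_n^{2s}F(h_n)=1 .
\end{equation}

\begin{definition}
Let $\kappa_s$ be the supremum of $u(0)$ over the functions $u:\R\to\R$ that vanish outside $(-1,1)$ and satisfy $[u]_s\le1$.
\end{definition}

\begin{proposition}\label{kappa}
For $1<s\le2$ we have $\kappa_s=s^{-1}(1+2^{1/\beta-1})^{-\beta}$. For integer $s$,
\[
\kappa_s=\frac1{s!}\Big(1+2\sum_{i=1}^{\lfloor s/2\rfloor}(-1)^i\cos^s\frac{i\pi}{s+1}\Big).
\]
In particular $\kappa_2=1/4$ and $\kappa_3=(2-\sqrt2)/12$.
\end{proposition}

For integer $s$ the extremal function is the classical perfect B-spline of Louboutin, see Schoenberg (1971).

\subsection{Back to the margins: local symmetry}

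The last assumption is not needed for our central result. Let $f_j$ be the density of $Z_j$ and
\[
\alpha_j(u)=\frac{|f_j(u)-f_j(-u)|}{f_j(u)+f_j(-u)} .
\]

$\mathbf A_3$: \textit{$\E\big[\sum_jZ_j^2\alpha_j(Z_j)\,\big|\,\|Z\|\le h\big]=o(h^2)$ as $h\to0$.}

\begin{proposition}\label{sym}
Under $\mathbf A_1$, assumption $\mathbf A_3$ holds in each of the following cases:
\begin{itemize}
\item[(a)] $\sup_j\sup_{|u|\le h}\alpha_j(u)\to0$ as $h\to0$;
\item[(b)] the $\xi_j$ have a common even density and $x_{0,j}=o(\sqrt{\lambda_j})$;
\item[(c)] $\lambda_j\asymp\varrho^j$ with $0<\varrho<1$, for almost every $x_0$.
\end{itemize}
\end{proposition}

BEM require $\sum_j\sup_{|u|\le u_0}\alpha_j^2(u)/u^2<\infty$ for some $u_0>0$, which implies (a).

\section{Statement of the results}

We begin with the smoothness considered by BEM.

\begin{theorem}\label{main}
Let $s=2$ and assume $\mathbf A_1$ and $\mathbf A_2$. There are weights $w_h$ such that the estimate (\ref{est}) satisfies, as $h\to0$ and uniformly in $n$,
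\begin{equation}\label{up}
\sup_{m\in\M_2}\E\big(\widehat m_n(x_0)-m(x_0)\big)^2\le(1+o(1))\Big(\frac{L\Delta(h)}4\Big)^2+\frac{o(1)}{nF(h)} .
\end{equation}
With $h=h_n$ this estimate is asymptotically minimax, and
\begin{equation}\label{exact}
\mathcal R_n(2)\sim\Big(\frac{L\Delta(h_n)}4\Big)^2 .
\end{equation}
\end{theorem}

\begin{remark}
Compared with (\ref{bem}), the constant of the bias term is the best possible and that of the variance term tends to zero. By Remark \ref{ae} the result applies when $x_0$ is a new curve drawn from the law of $X$. The upper bound only uses $m$ within distance $O(h)$ of $x_0$, and the lower bound only uses $C^\infty$ functions. The theorem is therefore unchanged if $[m]_2\le L$ is replaced by $\|m''\|\le L$ on a fixed neighborhood of $x_0$.
\end{remark}

Under local symmetry every order of smoothness can be handled.

\begin{theorem}\label{alls}
Let $s>1$ and assume $\mathbf A_1$--$\mathbf A_3$. Then (\ref{up}) holds over $\M_s$, for suitable weights, with $\kappa_sLh^s$ in place of $L\Delta(h)/4$. Moreover
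\[
\mathcal R_n(s)\sim\kappa_s^2L^2h_n^{2s}.
\]
\end{theorem}

The next Proposition shows that a finer analysis of (\ref{ll}) could not give these results. We allow any $\Gamma_{n,K}^\dag=\varphi(\Gamma_{n,K})$ with $0\le t\varphi(t)\le1$, where $\varphi$ may depend on $n$ and on the spectrum of $\Gamma_{n,K}$. This covers spectral truncation, penalization by a multiple of the identity, and Tikhonov regularization.

\begin{proposition}\label{ineff}
Let $s=2$, assume $\mathbf A_1$ and $\mathbf A_2$, and suppose that $Z$ and $-Z$ have the same law. Take any deterministic sequences of kernels and bandwidths such that $\Pp(\sum_i\omega_i=0)\to0$. Then
\[
\liminf_{n\to\infty}\ \frac{\sup_{m\in\M_2}\E(\widetilde m_n(x_0)-m(x_0))^2}{\mathcal R_n(2)}\ge4 .
\]
\end{proposition}

In our framework this answers the question of BEM. The rate given by (\ref{bem}) is minimax, but at a center of symmetry the efficiency of the local linear estimate is at most $1/4$.

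The weights $w_h$ depend on the law of $X$. For Gaussian inputs this knowledge is not needed.

\begin{theorem}\label{free}
There is an estimate depending only on the data and on $x_0$, $s$, $L$, $B$, $\sigma_\varepsilon$ with the following property. Suppose that the assumptions of Theorem \ref{main} or of Theorem \ref{alls} hold, that the $\xi_j$ are standard normal and that $\tau(D)=O(D^{-c})$ for some $c>0$. Then its maximal risk over $\M_s$ is at most $(1+o(1))\mathcal R_n(s)$.
\end{theorem}

This estimate uses neither the basis, nor the eigenvalues, nor a bandwidth. Finally we give the constants in closed form for polynomially decaying eigenvalues.

\begin{proposition}\label{gauss}
Let the $\xi_j$ be standard normal and $\lambda_j\sim\lambda j^{-b}$ with $\lambda>0$, $b>1$. Set
\[
\Theta_n(t)=\lambda\Big(\frac{\pi(b+t^{1/b})}{b^2\sin(\pi/b)}\Big)^b\Big(\frac{b-1}{2\log n}\Big)^{b-1}.
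\]
If $x_{0,j}=o(\sqrt{\lambda_j})$, then $\mathcal R_n(s)\sim\kappa_s^2L^2\Theta_n^s(0)$ for all $s>1$. For almost every $x_0$,
\[
h_n^2\sim\Theta_n(1),\qquad\Delta(h_n)\sim\Theta_n(2),\qquad\mathcal R_n(2)\sim L^2\Theta_n^2(2)/16 .
\]
\end{proposition}

\begin{example}
For Brownian motion in $L^2([0,1])$ we have $b=2$ and $\lambda=\pi^{-2}$. Hence
\[
\sqrt{\mathcal R_n(2)}\sim\frac{L}{32\log n}\qquad\text{and}\qquad\sqrt{\mathcal R_n(2)}\sim\frac{(3+2\sqrt2)L}{64\log n},
\]
respectively at the points of the Cameron--Martin space and at almost every path. In the second case $\Delta(h_n)/h_n^2\to(2+\sqrt2)^2/9>1$, so the shift in (\ref{Delta}) cannot be omitted.
\end{example}

\section{Conclusion}

The pointwise minimax risk is determined, to first order, by $L$ and the small ball radii near $x_0$. Neither the noise level nor $B$ enters its asymptotic equivalent. The optimal estimate extrapolates from averaged derivatives of $m$ at the observed curves, and gains at least a factor four over the local linear fit at a center of symmetry.

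Three points are left open. For non Gaussian inputs our weights use the law of $X$. For $s\neq2$ we do not know the constant when $\mathbf A_3$ fails. Lastly, our estimates are designed for asymptotic optimality, and their numerical implementation is not addressed.

\section{Proofs}

If $w$ vanishes outside the unit ball and $m\in\M_s$, the estimate (\ref{est}) with weight $w$ satisfies
\begin{equation}\label{bv}
\E\big(\widehat m_n(x_0)-m(x_0)\big)^2\le\big(\E[w(Z)m(X)]-m(x_0)\big)^2+\frac Cn\,\E w^2(Z).
\end{equation}
The first subsection collects facts on small balls and on smooth functions. The second builds the weights, bounds both terms of (\ref{bv}) and proves the lower bounds. Constants $C$ may depend on the law of $X$ and on $x_0,s,L,B,\sigma_\varepsilon$. They do not depend on $h$, $n$, $m$ or on the small parameter $\delta$ used below.

\subsection{Preliminary results}

For small $h$ set
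\[
d=d(h)=\max\{j:\lambda_j^{A+2}\ge h\}.
\]
Then $d\to\infty$ as $h\to0$, and $d\le C/\lambda_d$ because $(\lambda_j)$ is nonincreasing and summable. The $f_j$ are locally bounded, so $F(h)=O(h^p)$ for every $p$. By (\ref{hn}),
\begin{equation}\label{slow}
h_n\to0,\qquad h_n=n^{-o(1)},\qquad -\log F(h_n)\sim\log n .
\end{equation}

\begin{lemma}\label{growth}
For $h$ small enough, $\|g\|\le3h$, $0<r\le4h$ and $1\le\theta\le2$,
\[
F_g(\theta r)\ge\tfrac12\theta^dF_g(r).
\]
For $g=0$ the same holds when a coordinate of index $j>d$ is deleted from $Z$.
\end{lemma}

\pf{Proof} By $\mathbf A_1$, on $[-1,1]^d$ the logarithm of the density of $(Z_1,\dots,Z_d)$ is Lipschitz with constant at most
\[
C\sqrt d\,\lambda_d^{-(A+1)/2}\le C\lambda_d^{-(A+2)/2}\le Ch^{-1/2}.
\]
Replace $z_j$ by $g_j+\theta(z_j-g_j)$ for $j\le d$ and keep the other coordinates. This maps the ball with center $g$ and radius $r$ into that of radius $\theta r$, and moves its points by at most $4h$. The Jacobian is $\theta^d$, and the density is multiplied by at least $e^{-C\sqrt h}\ge1/2$. It remains to integrate over the other coordinates.\qedd

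The moment bound in the next Lemma is, for Gaussian inputs and $g=0$, Proposition 3.2 of Jirak et al. (2025).

\begin{lemma}\label{cond}
Suppose $|g_j|\le a_j$ for all $j$ and let $S$ have the law of $Z$ given $\|Z-g\|\le r$. The density of $S_j$ is proportional to $f_j(u)\phi_j(|u-g_j|)$ with $\phi_j$ nonincreasing, and
\[
\E(S_j-g_j)^2\le4a_j^2,\qquad\E S_j^2\le9a_j^2 .
\]
\end{lemma}

\pf{Proof} By independence we can take $\phi_j(t)=\Pp(\sum_{l\ne j}(Z_l-g_l)^2\le r^2-t^2)$. A nondecreasing and a nonincreasing function of $|Z_j-g_j|$ are negatively correlated. Hence $\E(S_j-g_j)^2\le\E(Z_j-g_j)^2\le4a_j^2$, and the last bound follows from the triangle inequality.\qedd

\pf{Proof of Proposition \ref{sym}} Let $S$ have the law of $Z$ given $\|Z\|\le h$, and put $\xi_j^0=x_{0,j}/\sqrt{\lambda_j}$. Note that $\alpha_j(u)\le\min(1,|\log f_j(u)-\log f_j(-u)|)$. Case (a) is immediate.

(b) Fix $R>0$. Since the common density is even, $\alpha_j(u)\le C_R|\xi_j^0|$ for $|u|\le R\sqrt{\lambda_j}$. Moreover $\xi_j^0\to0$, and each $\alpha_j$ is continuous and vanishes at $0$. The terms with $|S_j|\le R\sqrt{\lambda_j}$ therefore contribute $o(h^2)$. For the others, apply the correlation inequality of Lemma \ref{cond} under the density proportional to $u^2f_j(u)$:
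\[
\E\big[S_j^2;|S_j|>R\sqrt{\lambda_j}\big]\le\E S_j^2\ \frac{\E[(\xi_1-\xi_j^0)^2;|\xi_1-\xi_j^0|>R]}{\E(\xi_1-\xi_j^0)^2}.
\]
The ratio tends to zero uniformly in $j$ as $R\to\infty$, and $\sum_j\E S_j^2\le h^2$.

(c) Cut $[-j,j]$ into at most $3je^{\log^3j}$ intervals of length at most $e^{-\log^3j}$. Those with $p_j$-mass below $e^{-2\log^3j}$ have total mass at most $3je^{-\log^3j}$, which is summable. So for almost every $x_0$, assumption $\mathbf A_2$ holds and, for large $j$,
\begin{equation}\label{thick}
\Pp\big(|\xi_j-\xi_j^0|\le e^{-\log^3j}\big)\ge e^{-2\log^3j}.
\end{equation}
Choose an integer $j_0$ with $\varrho^{j_0}\asymp h^2$, so that $d\sim j_0/(2A+4)$. For $j<j_0-\log^2j_0$ and $|u|\le h$ we have $\alpha_j(u)\le Cj_0^{A^2}h/\sqrt{\lambda_j}$, which tends to zero uniformly. The indices $j>j_0+\log^2j_0$ contribute at most $9\tau^2(j_0+\log^2j_0)=o(h^2)$.

For the remaining indices put $t=j_0^{-1/4}$. When $h$ is small they satisfy $j>d$ and $th/\sqrt{\lambda_j}\ge e^{-\log^3j}$. Lemma \ref{growth} with $\theta^2=(1-t^2)/(1-4t^2)$ gives $\phi_j(2th)\le2e^{-t^2d}\phi_j(th)$. By (\ref{thick}),
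\[
\Pp(|S_j|>2th)\le\frac{\phi_j(2th)}{\phi_j(th)\,\Pp(|Z_j|\le th)}\le2e^{-t^2d+2\log^3j}\le t^2 .
\]
Hence $\E S_j^2\le5t^2h^2$, and these $O(\log^2j_0)$ indices contribute $o(h^2)$.\qedd

The next three Lemmas are deterministic tools. We prove them for completeness and claim no priority for them. The first inequality is that of Wells (1973), see also Le Gruyer (2009).

\begin{lemma}\label{wells}
If $[m]_2\le L$, then for all $x,z\in H$,
\[
\Big|m(x+z)-m(x)-\tfrac12\langle m'(x)+m'(x+z),z\rangle\Big|\le\frac L4\|z\|^2-\frac{\|m'(x+z)-m'(x)\|^2}{4L}.
\]
Consequently, for a bounded random vector $U$ with mean $\mu$,
\begin{equation}\label{trap}
\Big|\E\big[m(x_0+U)-\tfrac12\langle m'(x_0+U),U+\mu\rangle\big]-m(x_0)\Big|\le\frac L4\big(\E\|U\|^2+\|\mu\|^2\big).
\end{equation}
\end{lemma}

\pf{Proof} Bound $m(x+z/2+v)$ from above by Taylor's formula at $x$, and from below by Taylor's formula at $x+z$. This gives
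\[
m(x+z)-m(x)-\tfrac12\langle m'(x)+m'(x+z),z\rangle\le\tfrac L4\|z\|^2+L\|v\|^2-\langle m'(x+z)-m'(x),v\rangle .
\]
Take $v=(m'(x+z)-m'(x))/(2L)$, and repeat with $-m$. This proves the first claim. Now put $G=\E m'(x_0+U)-m'(x_0)$. By the first claim and Jensen's inequality, the left side of (\ref{trap}) is at most
\[
\tfrac L4\E\|U\|^2-\tfrac1{4L}\|G\|^2+\tfrac12\|G\|\|\mu\|,
\]
and the last two terms add up to at most $L\|\mu\|^2/4$.\qedd

The second is the usual duality argument of optimal recovery.

\begin{lemma}\label{dual}
There are reals $\gamma_0,\dots,\gamma_k$ such that every even function $u$ on $[-1,1]$ with $[u]_s<\infty$ satisfies
\[
\Big|u(0)-\sum_{l=0}^k\gamma_lu^{(l)}(1)\Big|\le\kappa_s[u]_s .
\]
\end{lemma}

\pf{Proof} On the subspace where $u^{(l)}(1)=0$ for all $l\le k$, extension by zero preserves $[u]_s$, so $|u(0)|\le\kappa_s[u]_s$. By the Hahn--Banach theorem, $u\mapsto u(0)$ extends from this subspace to a linear form $\ell$ with $|\ell(u)|\le\kappa_s[u]_s$. The form $u(0)-\ell(u)$ vanishes on the common kernel of the forms $u^{(l)}(1)$, hence is a linear combination of them.\qedd

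The third concerns radial functions; see Mihula, Vyb\'{\i}ral (2026) for related derivative formulas. It uses two classical facts. An even $C^\infty$ function of $t$ is a $C^\infty$ function of $t^2$ (Whitney (1943)). The norm of a symmetric multilinear form on a real Hilbert space is the supremum of its modulus on diagonal unit arguments (Banach (1938)).

\begin{lemma}\label{radial}
Let $u$ be even on $\R$ with $[u]_s\le1$, and let $\psi$ be an even $C^\infty$ probability density with compact support. Then $m(x)=(u*\psi)(\|x\|)$ is $C^\infty$ on $H$ and $[m]_s\le1$.
\end{lemma}

\pf{Proof} For an even $C^\infty$ function $v$, the function $m_v(x)=v(\|x\|)$ is $C^\infty$. We first show that for every integer $p\geq0$,
\begin{equation}\label{radp}
\sup_x\|m_v^{(p)}(x)\|\le\sup_t|v^{(p)}(t)| .
\end{equation}
Put $r=(t^2+z^2)^{1/2}>0$, $c=t/r$ and $I_lf(r)=\int_0^1\theta^{p-2l}f(\theta r)\,d\theta$. We claim that
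\begin{equation}\label{formula}
\partial_t^p\,v(r)=\sum_{0\le i\le p/2}\frac{p!}{2^ii!(p-2i)!}\,c^{p-2i}(1-c^2)^i\,\big(I_1\cdots I_iv^{(p)}\big)(r).
\end{equation}
Even polynomials are dense among even $C^p$ functions on compact intervals, so it suffices to take $v(r)=r^N$ with $N$ even. The claim is then $\partial_t^pr^N=r^{N-2p}\sum_iC_{p,i}t^{p-2i}z^{2i}$, where
\[
C_{p,i}=\frac{p!}{2^ii!(p-2i)!}\ \frac{N(N-1)\cdots(N-p+1)}{(N-1)(N-3)\cdots(N-2i+1)}
\]
and $C_{p,i}=0$ outside $0\le i\le p/2$. It is clear for $p=0$. Differentiating once more, the induction step amounts to $C_{p+1,i}=(N-p-2i)C_{p,i}+(p-2i+2)C_{p,i-1}$. This follows from
\[
(N-p-2i)(p+1-2i)+2i(N-2i+1)=(N-p)(p+1).
\]
Since $I_l$ has norm $1/(p-2l+1)$ for the sup-norm, (\ref{formula}) yields
\[
|\partial_t^p\,v(r)|\le\sup|v^{(p)}|\sum_{0\le i\le p/2}\binom{p/2}{i}|c|^{p-2i}(1-c^2)^i .
\]
For even $p$ the sum equals $1$. For odd $p$ and $c\ne0$ it is the Taylor polynomial of degree $(p-1)/2$ of $x\mapsto(c^2+x)^{p/2}$, evaluated at $1-c^2$. The next derivative is positive, so the sum is at most $1$. For odd $p$ and $c=0$ it vanishes. This bounds the $p$-th derivative of $m_v$ along every line, and Banach's theorem gives (\ref{radp}).

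We pass to the H\"older seminorm by a splitting that goes back to Korneichuk. Fix $x\ne x'$, and put $\rho=\|x-x'\|$, $c_0=(1-\beta)\rho^\beta$ and $c_1=\beta\rho^{\beta-1}$. Then $t^\beta\le c_0+c_1t$ for $t\ge0$. Hence the function
\[
f(t)=\inf_{t'}\{u^{(k)}(t')+c_1|t-t'|\}+c_0/2
\]
is $c_1$-Lipschitz and satisfies $|f-u^{(k)}|\le c_0/2$. Both properties persist if we keep only the part of $f$ that has the parity of $k$. Let $u_1$ be an even $k$-fold primitive of that part. Apply (\ref{radp}) to $(u-u_1)*\psi$ with $p=k$, and to $u_1*\psi$ with $p=k+1$. We get $\|m^{(k)}(x)-m^{(k)}(x')\|\le c_0+c_1\rho=\rho^\beta$.\qedd

\pf{Proof of Proposition \ref{kappa}} By symmetrization the supremum defining $\kappa_s$ may be restricted to even functions. Let $1<s\le2$. Since $u'$ is odd and $u'(1)=0$,
\[
|u'(t)|\le f(t):=\min\big(2^{\beta-1}t^\beta,(1-t)^\beta\big),\qquad0\le t\le1 .
\]
The odd extension of $f$, continued by zero, has $\beta$-H\"older constant at most one, because $2^{\beta-1}(t^\beta+t'^\beta)\le(t+t')^\beta$. Hence $\kappa_s=\int_0^1f$, which is the announced value.

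For integer $s$, Taylor's formula shows that $(s-1)!\,\kappa_s$ is the supremum of $\int_{-1}^1t_+^{s-1}f(t)\,dt$ over the functions $|f|\le1$ that are orthogonal on $[-1,1]$ to polynomials of degree less than $s$. Let $U_s$ be the Chebyshev polynomial of the second kind, with zeros $\cos(i\pi/(s+1))$. It is classical that $\operatorname{sign}U_s$ has this orthogonality property. Let $P$, of degree less than $s$, interpolate $t_+^{s-1}$ at these zeros. Divided differences of order $s$ of $t_+^{s-1}$ are nonnegative, so $(t_+^{s-1}-P)U_s\ge0$. Therefore
\[
\int t_+^{s-1}f\le\int|t_+^{s-1}-P|=\int t_+^{s-1}\operatorname{sign}U_s ,
\]
and computing the last integral gives the formula.\qedd

\subsection{Derivation of the main results}

Fix $\delta\in(0,1/2]$. Until further notice, limits are taken as $h\to0$ with $\delta$ fixed. Set
\[
q_1=A(A+1)+2,\quad q_2=k(q_1+A+2),\quad\eta=\frac{\log(1+\delta)}{4q_2},\quad D=\lceil e^{\eta(d+1)}\rceil .
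\]
Since $\lambda_{d+1}^{A+2}<h$, this choice and $\mathbf A_2$ give
\begin{equation}\label{D}
D\to\infty,\qquad D^{2q_2}\le C(1+\delta)^{d/2},\qquad\tau(D)=o(h^p)\ \text{ for all }p .
\end{equation}
Let $\mathcal C=\{g:\|g\|\le3h,\ |g_j|\le a_j\text{ for all }j\}$. For $g\in\mathcal C$ we have $r_g\le4h$. Let $S=S^g$ have the law of $Z$ given $\|Z-g\|\le(1+\delta)r_g$. Then $\|S\|\le9h$, and by Lemma \ref{growth} the conditioning event has probability at least $\frac12(1+\delta)^dF(h)$.

Let $\mathcal Q=\{z:|z_j|\le Da_j\text{ for all }j\le D\}$. Denote by $z^*\in H_D$ the vector obtained from $\Pi_Dz$ by clipping its $j$-th coordinate to $[-Da_j,Da_j]$. The map $z\mapsto z^*$ is odd and $\|z^*\|\le\|z\|$. By Lemma \ref{cond},
\begin{equation}\label{clip}
\Pp(S\notin\mathcal Q)\le9/D,\qquad\E\|S-S^*\|\le3\tau(D)+81h/D=o(h).
\end{equation}

\subsubsection{Variance term}

The following Lemma is the main step. It shows that averaged derivatives of $m$ can be estimated with a variance $o(1/(nF(h)))$. Its proof adapts the averaged Taylor polynomials of Sobolev, see Dupont, Scott (1980). We write $m^{(l)}(x)[v^l]$ for the $l$-th derivative applied to $l$ copies of $v$.

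\begin{lemma}\label{key}
Fix reals $\gamma_0,\dots,\gamma_k$. For each small $h$, let $g\in\mathcal C$ and let $U,V$ be $H_D$-valued random vectors, defined jointly with $S=S^g$, such that
\[
\|U\|,\|V\|\le18h,\qquad|U_j|,|V_j|\le2Da_j,\qquad\E\|U-S\|=o(h).
\]
Set $T(m)=\sum_{l=0}^k\gamma_l\,\E\,m^{(l)}(x_0+U)[V^l]$. There is a function $w$, vanishing outside the ball of radius $10h$, such that
\begin{equation}\label{k1}
\sup_{m\in\M_s}\big|\E[w(Z)m(X)]-T(m)\big|=o(h^s),
\end{equation}
and, for $h$ small enough,
\begin{equation}\label{k2}
\E w^2(Z)=o\Big(\frac1{F(h)}\Big),\qquad\sup|w|\le\frac1{F(h)},\qquad\E|w(Z)|\le2^d .
\end{equation}
\end{lemma}

\pf{Proof} \emph{Step 1: smoothing.} Let $\widetilde S=S$ when $S\in\mathcal Q$. Otherwise let $\widetilde S$ be an independent draw from the law of $S$ given $S\in\mathcal Q$. Then $\widetilde S$ has this conditional law, which is at most twice the law of $S$ for small $h$. By (\ref{clip}), $\E\|U-\widetilde S\|=o(h)$.

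Let $\zeta\in\R^D$ be independent of $(\widetilde S,U,V)$, with density $\chi(\zeta)=\prod_j\chi_0(\zeta_j)$. Here $\chi_0$ is a fixed $C^\infty$ density supported in $[-1,1]$. Put
\[
\nu_j=D^{-q_1}\min(h,\sqrt{\lambda_j}),\qquad N=N(\zeta)=\sum_{j\le D}\nu_j\zeta_je_j ,
\]
so that $\|N\|\le h/D$. For $z\in\mathcal Q$ and $j\le D$, $\mathbf A_2$ gives $|x_{0,j}+z_j|/\sqrt{\lambda_j}\le CD^{A+1}$. By $\mathbf A_1$, a shift of such a $z$ by $N$ changes the log-density of the first $D$ coordinates by at most $CD^{1+A(A+1)-q_1}\le1$. Hence, for every fixed $\zeta\in[-1,1]^D$ and every Borel set $E\subset H$,
\begin{equation}\label{dom}
\Pp\big(\widetilde S+N(\zeta)\in E\big)\le\frac{4e}{(1+\delta)^dF(h)}\,\Pp(Z\in E).
\end{equation}

\emph{Step 2: moving the derivatives to $\widetilde S+N$.} On the unit ball around $x_0$, the derivatives of $m$ of order at most $k$ are $\beta$-H\"older, uniformly over $\M_s$. Replacing $U$ by $U'=U+(I-\Pi_D)\widetilde S$ in $T(m)$ thus costs at most
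\[
C\,\E\|(I-\Pi_D)\widetilde S\|^\beta\le C\tau^\beta(D)=o(h^s).
\]
The vector $R=U'-\widetilde S-N=U-\Pi_D\widetilde S-N$ lies in $H_D$. Moreover $\|R\|/h$ is bounded and tends to zero in probability. Expand $m^{(l)}(x_0+U')$ around $x_0+\widetilde S+N$ and set
\[
\widetilde T(m)=\sum_{l+i\le k}\frac{\gamma_l}{i!}\,\E\,m^{(l+i)}(x_0+\widetilde S+N)[V^l,R^i].
\]
By Taylor's formula, uniformly over $\M_s$,
\begin{equation}\label{TT}
|\widetilde T(m)-T(m)|\le o(h^s)+C\sum_{l\le k}h^l\,\E\|R\|^{s-l}=o(h^s).
\end{equation}

\emph{Step 3: integration by parts.} Condition on $(\widetilde S,U,V)$ and expand $V$ and $R$ on $e_1,\dots,e_D$. The conditional expectation in $\widetilde T(m)$ becomes a sum, with bounded coefficients, of at most $CD^k$ integrals of the form
\[
\int\partial_{\zeta_{j_1}}\cdots\partial_{\zeta_{j_p}}\big\{m(x_0+\widetilde S+N(\zeta))\big\}\,P(\zeta)\chi(\zeta)\,d\zeta,\qquad p\le k .
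\]
Here $P$ is a product of $p$ factors of the form $V_j/\nu_j$ or $(U_j-\widetilde S_j)/\nu_j-\zeta_j$. For $j\le D$ the numbers $|U_j|$, $|V_j|$, $|\widetilde S_j|$ are at most
\[
\min(18h,2Da_j)\le CD^{A+1}\min(h,\sqrt{\lambda_j}).
\]
So each factor is bounded by $CD^{q_1+A+1}$ on the support of $\chi$.

Integrate by parts $p$ times. A derivative of $\chi$ of order at most $k$ affects at most $k$ of its factors, so its $L^1$ norm is bounded independently of $D$. We obtain
\[
\widetilde T(m)=\E\int m(x_0+\widetilde S+N(\zeta))\,G(\zeta)\,d\zeta .
\]
The function $G$ depends on $(\widetilde S,U,V)$ but not on $m$. It satisfies $|G|\le\overline G$ for a deterministic $\overline G$ supported in $[-1,1]^D$ with $\int\overline G\le CD^{q_2}$.

\emph{Step 4: the weight.} Consider the signed measure
\[
E\mapsto\E\int\mathbf 1_E(\widetilde S+N(\zeta))\,G(\zeta)\,d\zeta .
\]
It is carried by the ball of radius $10h$, and by (\ref{dom}) it is absolutely continuous with respect to the law of $Z$. Let $w$ be its density. Then $\E[w(Z)m(X)]=\widetilde T(m)$, and (\ref{TT}) gives (\ref{k1}). From $|G|\le\overline G$ and (\ref{dom}),
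\[
\E|w(Z)|\le CD^{q_2},\qquad\sup|w|\le\frac{CD^{q_2}}{(1+\delta)^dF(h)} .
\]
By (\ref{D}) the product of these bounds is at most $C(1+\delta)^{-d/2}/F(h)$, and (\ref{k2}) follows.\qedd

\subsubsection{Bias term}

Write $\mathcal B(h)=L\Delta(h)/4$ in the setting of Theorem \ref{main}, and $\mathcal B(h)=\kappa_sLh^s$ in that of Theorem \ref{alls}. In both cases $\mathcal B(h)\asymp h^s$.

\begin{proposition}\label{bias}
In both settings, $g$, $U$, $V$ and the $\gamma_l$ of Lemma \ref{key} can be chosen so that
\[
\sup_{m\in\M_s}|T(m)-m(x_0)|\le(1+C\delta+o(1))\,\mathcal B(h).
\]
\end{proposition}

\pf{Proof} \emph{Setting of Theorem \ref{main}.} The set $\mathcal C$ is convex, and it is compact because $\sum a_j^2<\infty$. Define $\Psi(g)=\frac12\E(g-S^g)$. Lemma \ref{cond} gives $|\Psi(g)_j|\le a_j$, and $\|\Psi(g)\|\le\frac12(1+\delta)r_g\le3h$. So $\Psi$ maps $\mathcal C$ into itself. It is continuous by dominated convergence, since $r_g$ is continuous in $g$ and spheres have probability zero. Schauder's theorem provides a fixed point $g$, which means that $\E S=-g$ for $S=S^g$. Therefore
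\begin{align*}
\E\|S\|^2+\|\E S\|^2&=\E\|S-g\|^2-2\|g\|^2\\
&\le(1+\delta)^2r_g^2-2\|g\|^2\le\Delta(h)+48\,\delta h^2 .
\end{align*}
Take $U=S^*$, $V=U+\E U$, $\gamma_0=1$ and $\gamma_1=-1/2$. By (\ref{clip}) the conditions of Lemma \ref{key} hold and
\[
\E\|U\|^2+\|\E U\|^2\le\E\|S\|^2+\|\E S\|^2+o(h^2).
\]
Inequality (\ref{trap}) gives the claim.

\emph{Setting of Theorem \ref{alls}.} Take $g=0$. The conditioning event only involves the $|Z_j|$. Hence, given all the $|S_j|$, the signs of the $S_j$ are independent, and the $j$-th sign is at total variation distance $\alpha_j(S_j)/2$ from a fair sign. Couple them with independent fair signs. This produces a symmetric random vector $S'$ with $|S_j'|=|S_j|$ and, by $\mathbf A_3$,
\[
\E\|S-S'\|^2=2\,\E\sum_jS_j^2\alpha_j(S_j)=o(h^2).
\]
Take $U=V=(S')^*$ and the $\gamma_l$ of Lemma \ref{dual}. Since $\|S'-U\|=\|S-S^*\|$, the conditions of Lemma \ref{key} hold. The law of $U$ is symmetric, so $u(t)=\E\,m(x_0+tU)$ is even. Moreover
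\[
u(0)=m(x_0),\qquad\sum_l\gamma_lu^{(l)}(1)=T(m),\qquad[u]_s\le L\,\E\|U\|^s\le L(1+\delta)^sh^s .
\]
Lemma \ref{dual} concludes.\qedd

Now let $\delta=\delta(h)$ tend to zero slowly enough. Lemma \ref{key} and Proposition \ref{bias} provide weights $w_h$ that satisfy (\ref{k2}) and
\begin{equation}\label{wb}
\sup_{m\in\M_s}\big|\E[w_h(Z)m(X)]-m(x_0)\big|\le(1+o(1))\,\mathcal B(h).
\end{equation}
With (\ref{bv}) this proves the upper bounds of Theorems \ref{main} and \ref{alls}. At $h=h_n$ the variance term is $o(h_n^{2s})$, so $\mathcal R_n(s)\le(1+o(1))\mathcal B^2(h_n)$.

\subsubsection{Lower bounds}

\pf{End of the proof of Theorems \ref{main} and \ref{alls}} Fix $\delta\in(0,1/2]$ again, and let $h=h_n$ and $\|g\|\le2h$. Let $u$ be even and vanish outside $(-1,1)$, with $[u]_s\le1$. Let $v=u*\psi$, with $\psi$ as in Lemma \ref{radial} and supported in $[-\delta,\delta]$. Then $\sup|v-u|\le C\delta$. Define
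\[
\rho=\frac{r_g}{(1+\delta)^2},\qquad m_n(x)=L\rho^s\,v\Big(\frac{\|x-x_0-g\|}\rho\Big).
\]
By Lemma \ref{radial}, $[m_n]_s\le L$. The derivatives of $m_n$ of order $l\le k$ are $O(h^{s-l})$, so $\pm m_n\in\M_s$ for large $n$. Moreover $m_n(X)=0$ unless $\|Z-g\|\le r_g/(1+\delta)$.

Let $P_\pm$ be the laws of the sample under $\pm m_n$. By Lemma \ref{growth} and (\ref{hn}), their Kullback divergence is
\[
\frac{2n}{\sigma_\varepsilon^2}\,\E m_n^2(X)\le Cnh^{2s}(1+\delta)^{-d}F(h)=C(1+\delta)^{-d}\to0 .
\]
For any estimate, $\frac12[(T_n-m_n(x_0))^2+(T_n+m_n(x_0))^2]\ge m_n^2(x_0)$. Integrate this against $\min(P_+,P_-)$, whose mass tends to one by Pinsker's inequality. We get
\[
\mathcal R_n(s)\ge(1-o(1))\,m_n^2(x_0).
\]

For Theorem \ref{alls}, take $g=0$ and $u(0)\ge\kappa_s-\delta$. Then $m_n(x_0)\ge(\kappa_s-C\delta)Lh^s$.

For Theorem \ref{main}, take $g$ with $r_g^2-2\|g\|^2\ge\max(h^2,\Delta(h)-\delta h^2)$. Since $r_g\le h+\|g\|$, this forces $\|g\|\le2h$. Take $u(t)=\frac14-\frac12t^2$ for $|t|\le\frac12$, and $u(t)=\frac12(1-|t|)_+^2$ otherwise. Then $[u]_2=1$ and $u(t)\ge\frac14-\frac12t^2$ for all $t$. Hence
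\[
m_n(x_0)\ge L\Big(\frac{\rho^2}4-\frac{\|g\|^2}2\Big)-C\delta h^2\ge\frac L4\Delta(h)-C\delta h^2 .
\]
In both cases $\delta$ is arbitrary, so $\mathcal R_n(s)\ge(1-o(1))\mathcal B^2(h_n)$.\qedd

\pf{Proof of Proposition \ref{ineff}} Here $\alpha_j\equiv0$, so $\mathcal R_n(2)\sim L^2h_n^4/16$ by Theorem \ref{alls}. Take $m(x)=L\|x-x_0\|^2/2$. The weight $\omega_i$ is the $i$-th row sum of the matrix
\[
M_{il}=K_i\mathbf 1_{\{i=l\}}-n^{-1}K_iK_l\langle X_i-x_0,\Gamma_{n,K}^\dag(X_l-x_0)\rangle .
\]
Define $G:\R^n\to H$ by $Gv=n^{-1/2}\sum_i\sqrt{K_i}\,v_i(X_i-x_0)$. Then $\Gamma_{n,K}=GG^*$ and
\[
M=\mathrm{diag}(\sqrt{K_i})\,\big(I-G^*G\,\varphi(G^*G)\big)\,\mathrm{diag}(\sqrt{K_i}),
\]
so $M$ is positive semidefinite. It is nonzero with probability tending to one. In that case we normalize it by $\tr M=1$, which does not change the estimate, and put $\vartheta^2=\tr M^2\le1$.

Multiply the $X_i-x_0$ by independent fair signs $\epsilon_i$. This preserves the law of the sample, as well as $K_i$, $\Gamma_{n,K}$ and $m(X_i)$. The weights become $\omega_i=\epsilon_i(M\epsilon)_i$, and they all vanish when their sum $\epsilon^\top M\epsilon$ does. Averaging over the signs,
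\[
\E_\epsilon\sum_i\omega_im(X_i)=\sum_iM_{ii}m(X_i),\qquad\E_\epsilon(\epsilon^\top M\epsilon)^2\le1+2\vartheta^2 .
\]
Also $\E_\epsilon\|M\epsilon\|^2=\vartheta^2$ and $\E_\epsilon\|M\epsilon\|^4\le3\vartheta^4$, so $(\E_\epsilon\|M\epsilon\|)^2\ge\vartheta^2/3$ by H\"older's inequality. By the Cauchy--Schwarz inequality, the squared error averaged over signs and noise is at least
\[
\E_\epsilon\Big[\frac{(\sum_i\omega_im(X_i))^2+\sigma_\varepsilon^2\|M\epsilon\|^2}{(\epsilon^\top M\epsilon)^2};\,M\epsilon\ne0\Big]\ge\frac{(\sum_iM_{ii}m(X_i))^2+\sigma_\varepsilon^2\vartheta^2/3}{1+2\vartheta^2}.
\]
If $\sigma_\varepsilon\vartheta\ge3Lh_n^2$, this is at least $L^2h_n^4$. Suppose the contrary. By Lemma \ref{growth}, the number $n_0$ of observations within distance $h_n/(1+\delta)$ of $x_0$ has mean $o(h_n^{-4})$. The corresponding $M_{ii}$ add up to at most $\vartheta\sqrt{n_0}\le Ch_n^2\sqrt{n_0}=o_P(1)$. In both cases the lower bound is thus at least
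\[
(1-o_P(1))\,\frac{L^2h_n^4}{4(1+\delta)^4}.
\]
Apply Fatou's lemma and let $\delta\to0$.\qedd

\subsubsection{Gaussian inputs}

\pf{Proof of Theorem \ref{free}} Call a quantity \emph{negligible} if it is $O(n^{-c})$ for some $c>0$, uniformly over $\M_s$. By (\ref{slow}) it is then $o(h_n^{2s})$. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$, and set
\[
J=\lfloor n^{1/10}\rfloor,\qquad N_n=\exp\big(\log n/\sqrt{\log\log n}\big)=n^{o(1)} .
\]
For $d=d(h_n)$ we have $n^{-1}\le F(h_n)\le\prod_{j\le d}(h_n/\sqrt{\lambda_j})\le h_n^{d/2}$ and $d\le C/h_n$. Hence $d\le C\log n/\log\log n$ and $2^d=o(N_n)$.

\emph{Step 1: a subspace.} From the first part compute the empirical version $\widehat\Sigma$ of $\Sigma=\E(Z\otimes Z)$, and the projector $\Pi$ on its $J$ leading eigenvectors. Since $\tr(\Pi\widehat\Sigma)\ge\tr(\Pi_J\widehat\Sigma)$,
\[
\tr\big((I-\Pi)\Sigma\big)\le\tau^2(J)+2\sqrt J\,\|\widehat\Sigma-\Sigma\|_{HS}.
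\]
The right side has negligible mean. So for some $c>0$ it is at most $n^{-3c}$, outside an event of negligible probability. Fix such a $\Pi$. By the equivalence of Gaussian moments, a new observation satisfies $\Pp(\|Z-\Pi Z\|>n^{-c})\le Cn^{-4}$.

Let $C_0=\sigma_\varepsilon^2+\sup\{m^2(x_0+z):m\in\M_s,\ \|z\|\le2\}$, and note that $|m(x_0+z)|\le C(1+\|z\|)^s$ on $H$. Consider any $w$ with $|w|\le n$, $\E|w(Z)|\le2N_n$, and $w(z)=0$ when $\|\Pi z\|>1$. Splitting according to whether $\|Z-\Pi Z\|\le n^{-c}$, we get
\begin{align}
\E\big|w(Z)\big(m(X)-m(x_0+\Pi Z)\big)\big|&\le CN_nn^{-c}+C/n,\label{g1}\\
\E[w^2(Z)y^2]&\le C_0\,\E w^2(Z)+C .\label{g2}
\end{align}

\emph{Step 2: a law on this subspace.} The law $Q$ of $\Pi Z$ is a nondegenerate Gaussian law in dimension $J$. Let $\widehat Q$ be the Gaussian law with the empirical mean and covariance of the $\Pi(X_i-x_0)$ in the second part. Use affine coordinates in which $Q$ is standard. The errors on the mean and on the covariance, in Euclidean and Hilbert--Schmidt norms, have mean square at most $CJ^2/n$. Outside an event of negligible probability they are both at most $n^{-3/10}$. Then
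\[
\big|\log(d\widehat Q/dQ)\big|\le CJn^{-3/10}\le Cn^{-1/5}
\]
on the ball of radius $2\sqrt J$ in these coordinates. The complement of this ball has probability at most $e^{-J/C}$ under both laws. Hence, for bounded $f$,
\begin{equation}\label{g3}
\Big|\int f\,d\widehat Q-\int f\,dQ\Big|\le Cn^{-1/5}\min\Big(\int|f|\,dQ,\int|f|\,d\widehat Q\Big)+2e^{-J/C}\sup|f| .
\end{equation}

\emph{Step 3: the estimate.} Consider the functions $w$ on the range of $\Pi$ that vanish outside the unit ball of $H$ and satisfy $|w|\le n$ and $\int|w|\,d\widehat Q\le N_n$. Define
\[
\mathcal J(w)=\sup_{m\in\M_s}\Big(\int w(z)m(x_0+z)\,d\widehat Q(z)-m(x_0)\Big)^2+\frac{C_0}{n'}\int w^2\,d\widehat Q .
\]
Let $\widehat w$ minimize $\mathcal J$ up to $1/n$ among those $w$ that are rational step functions on dyadic cubes, in the eigenvector coordinates. This family is countable, so the choice can be made measurably. The estimate is the average of $\widehat w(\Pi(X_i-x_0))\,y_i$ over the third part, clipped to $[-B,B]$.

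Clipping does not increase the error, and it makes the contribution of the exceptional events negligible. Outside these events, (\ref{g1})--(\ref{g3}) bound the conditional risk by $(1+o(1))\mathcal J(\widehat w)$ plus a negligible term.

It remains to bound $\mathcal J(\widehat w)$. Put $w^\circ(z)=\E[w_{h_n}(Z)\,|\,\Pi Z=z]$. It vanishes for $\|z\|>10h_n$. By (\ref{k2}) and Jensen's inequality,
\[
\sup|w^\circ|\le nh_n^{2s}=o(n),\qquad\int|w^\circ|\,dQ=o(N_n),\qquad\int(w^\circ)^2\,dQ=o(nh_n^{2s}).
\]
By (\ref{g3}), $w^\circ$ satisfies the constraints strictly for large $n$, so it is an $L^2(\widehat Q)$ limit of admissible step functions. Moreover
\[
\int w^\circ(z)m(x_0+z)\,dQ(z)=\E[w_{h_n}(Z)m(x_0+\Pi Z)].
\]
Now (\ref{wb}), (\ref{g1}) and (\ref{g3}) give $\mathcal J(\widehat w)\le\mathcal J(w^\circ)+1/n\le(1+o(1))\mathcal B^2(h_n)$.\qedd

\pf{Proof of Proposition \ref{gauss}} We use exponential tilting, a standard tool for small balls (Lifshits (1997); see Dereich (2003) for random centers). We need bounds that are uniform in the center. With $c=x_0+g$, set
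\begin{align*}
\Lambda_g(\theta)&=-2\log\E e^{-\theta\|Z-g\|^2/2}=\sum_j\log(1+\theta\lambda_j)+\sum_j\frac{\theta c_j^2}{1+\theta\lambda_j},\\
G_g(\ell)&=\sup_{\theta>0}\,(\Lambda_g(\theta)-2\ell)/\theta .
\end{align*}
We claim that, for $\ell=-\log F(h)$ large enough and for all $g$,
\begin{equation}\label{sand}
G_g(\ell)\le r_g^2\le G_g(\ell-5\sqrt\ell).
\end{equation}
The first inequality is Chernoff's bound. For the second, consider the Gaussian law with density $e^W$ relative to the law of $Z$, where $W=(\Lambda_g(\theta)-\theta\|Z-g\|^2)/2$. Put $\pi_j=\theta\lambda_j/(1+\theta\lambda_j)$. Under this law the mean and the variance of $W$ are
\[
\frac12\sum_j\Big(-\log(1-\pi_j)-\pi_j+\frac{\pi_j^2c_j^2}{\lambda_j}\Big)\quad\text{and}\quad\sum_j\Big(\frac{\pi_j^2}2+(1-\pi_j)\frac{\pi_j^2c_j^2}{\lambda_j}\Big).
\]
So the variance is at most twice the mean. The mean is continuous in $\theta$ and goes from $0$ to $\infty$; choose $\theta$ so that it equals $\ell-3\sqrt\ell$. By Chebyshev's inequality the event $\{\ell-5\sqrt\ell\le W\le\ell-\sqrt\ell\}$ has tilted probability at least $1/2$. Its original probability is therefore at least $\frac12e^{-\ell+\sqrt\ell}\ge F(h)$. On this event $\|Z-g\|^2\le G_g(\ell-5\sqrt\ell)$, which proves (\ref{sand}).

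Now define
\[
\Lambda^{(t)}(\theta)=\sum_j\log(1+\theta\lambda_j)+\sum_j\frac{t\theta x_{0,j}^2}{1+t\theta\lambda_j}.
\]
Then $\Lambda_0=\Lambda^{(1)}$, and maximizing coordinate by coordinate gives
\[
\sup_g\{\Lambda_g(\theta)-2\theta\|g\|^2\}=\Lambda^{(2)}(\theta).
\]
The suprema over $g$ and $\theta$ commute. By (\ref{sand}), $h^2$ and $\Delta(h)$ thus lie between the values at $\ell$ and at $\ell-5\sqrt\ell$ of the function $\ell\mapsto\sup_\theta(\Lambda^{(t)}(\theta)-2\ell)/\theta$, with $t=1$ and $t=2$ respectively.

As $\theta\to\infty$, comparison with integrals gives
\[
\sum_j\log(1+\theta\lambda_j)\sim\frac{\pi(\lambda\theta)^{1/b}}{\sin(\pi/b)},\qquad\sum_j\pi_j\sim\frac{\pi(\lambda\theta)^{1/b}}{b\sin(\pi/b)} .
\]
For almost every $x_0$ the Ces\`aro means of $x_{0,j}^2/\lambda_j$ tend to one. Since $\pi_j$ is nonincreasing in $j$, Abel summation yields $\Lambda^{(t)}(\theta)\sim C_t\theta^{1/b}$, where
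\[
C_t=\lambda^{1/b}\,\frac{\pi(b+t^{1/b})}{b\sin(\pi/b)} .
\]
If instead $x_{0,j}=o(\sqrt{\lambda_j})$, the second sum in $\Lambda^{(t)}$ is $o(\theta^{1/b})$, and the same equivalent holds with $t=0$ in $C_t$. As $\ell\to\infty$ only large values of $\theta$ make $\Lambda^{(t)}(\theta)-2\ell$ positive, and
\[
\sup_{\theta>0}\frac{C_t\theta^{1/b}-2\ell}\theta=\Big(\frac{C_t}b\Big)^b\Big(\frac{b-1}{2\ell}\Big)^{b-1}.
\]
At $h=h_n$ we have $\ell\sim\log n$ by (\ref{slow}). The Proposition follows from Theorems \ref{main} and \ref{alls}, Remark \ref{ae} and Proposition \ref{sym}(b).\qedd

\end{document}
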